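# A SHORT PROOF OF SECOND ORDER SUFFICIENCY FOR THE TWO-DIMENSIONAL STATIONARY NAVIER–STOKES EQUATIONS WITH MEASURE VALUED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for the stationary Navier–Stokes system in a bounded planar $C^2$ domain, with Borel measures as controls. Casas and Kunisch proved that, at a stationary control with a regular state, coercivity of the second derivative on an extended critical cone makes the cost grow quadratically in the $L^2$ distance of the states. The growth holds in a $W^{-1,p}$ neighborhood of the control, where $4/3<p<2$. We give a short proof of this theorem, based on an exact formula for the increment of the cost and one Hölder inequality. The equation is linearized at the reference state only, and no continuity estimate for the second derivative is needed. For a regular state with this growth property, the formula also raises the order of stability of the locally optimal states with respect to the forcing from $1/2$ to $1$.

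**Key words.** Navier–Stokes equations, measure controls, second order sufficient conditions, increment formula, Lipschitz stability

**AMS subject classifications.** 49K20, 49K40, 49J52

## 1. Introduction

The subject of this paper is the control problem

$$
(\mathrm P)\qquad \min_{(y,u)}\ \frac12\int_\Omega|y-y_d|^2\,dx+\alpha j(u),\qquad j(u)=\|u_1\|_{M(\omega)}+\|u_2\|_{M(\omega)},
$$

in which the velocity $y$ and the control $u\in\mathbf M(\omega)=M(\omega)^2$ must satisfy

$$
-\nu\Delta y+(y\cdot\nabla)y+\nabla\mathfrak p=f_0+\chi_\omega u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The domain $\Omega\subset\mathbb R^2$ is bounded and its boundary $\Gamma$ is of class $C^2$. The set $\omega$ is relatively closed in $\Omega$, and $M(\omega)$ is the space of real regular Borel measures on $\omega$ with the total variation norm. We fix $\nu,\alpha>0$, $p\in(4/3,2)$, $y_d\in\mathbf L^2(\Omega)$, and $f_0\in\mathbf W^{-1,p}(\Omega)$.

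Problem (P) was introduced by Casas and Kunisch [2]. The central result of their second order analysis is [2, Theorem 4.3]. It states that, at a regular state, the first order conditions and coercivity on an extended critical cone imply quadratic growth of the cost. We prove it below as Theorem 4.1, under the same hypotheses and without using any result of [2]. The existence theorem and the necessary conditions of that paper are not reproved.

The proof in [2] applies Taylor's theorem to the reduced cost, so the second derivative appears at an intermediate control. Five lemmas are then required. Among other things, they compare the linearized states, the adjoint states, and the second derivatives at two different controls. Lemmas of this kind are also used for the evolutionary problem [3] and for box constrained controls [4]. See [7] for the Boussinesq system with measure controls, and [11] for no-gap conditions in measure spaces when the observation depends linearly on the control.

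We avoid the intermediate control. Since both the tracking term and the state equation are quadratic in $y$, the increment of the cost is given exactly by the second variation at the reference point, evaluated on the true increment of the state. It remains only to replace that increment by the linearized state, and a difference of squares does this. Consequently, Lemmas 4.5, 4.7, and 4.8 of [2] have no counterpart here, and Lemmas 4.4 and 4.6 reduce to the inverse function theorem and one inequality. The three-step duality proof of [2, Theorem 2.9] is replaced by the subtraction of a Stokes solution.

The ingredients have precedents. Exact increment formulas for steady flows go back at least to Málek and Roubíček [6] and to Roubíček and Tröltzsch [8]. Expanding the Lagrangian and then passing to the linearized state is a classical method; see Tröltzsch and Wachsmuth [9] for Navier–Stokes problems with function valued controls, and Vexler [10] for a recent use of such an expansion with semilinear equations. The Hölder inequality (2.2) and the distinction between directions inside and outside the cone are taken from [2], where a Stokes solution is also subtracted to obtain an a priori bound. Our contribution is to combine these so that the whole error is measured by the $L^2$ norm of the state, which is the only coercivity assumed.

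The increment formula has a further consequence. Under the growth condition, [2, Theorem 5.1] bounds the change in the optimal state by $C\sqrt\rho$ when the forcing is perturbed by $\rho$. In section 5 we obtain $C\rho$. For Lipschitz stability with function valued controls, see [1], [8].

We use the following notation, where boldface indicates spaces of vector fields.

- $\mathbf W_s=\{y\in\mathbf W_0^{1,s}(\Omega):\operatorname{div}y=0\}$, and $L^s_0$ is the subspace of $L^s(\Omega)$ of functions with zero mean.
- $(\cdot,\cdot)$ and $\|\cdot\|_2$ are the inner product and the norm of $\mathbf L^2(\Omega)$.
- $\mathbf W_p$ is normed by $\|y\|_W=\|\nabla y\|_{L^p}+\|y\|_2$, so that $\|y\|_2\le\|y\|_W$.
- $\|\cdot\|_{-1,p}$ is the norm of $\mathbf W^{-1,p}(\Omega)$, and $\langle\cdot,\cdot\rangle$ is its pairing with $\mathbf W_0^{1,p'}(\Omega)$.
- A control $u$ is identified with $\chi_\omega u\in\mathbf W^{-1,p}(\Omega)$ through $\langle u,\psi\rangle=\int_\omega\psi\cdot du$. This embedding is continuous because $p'>2$.

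## 2. The state equation near a regular solution

Here we rewrite (1.1) as a quadratic perturbation of the identity. Solutions of (1.1) are pairs in $\mathbf W_p\times L_0^p$ that satisfy it in the sense of distributions. Apart from the Sobolev embeddings, the only fact about differential equations that we quote is the following [5, Theorem IV.6.1]:

**(S)** *For $1<s<\infty$ and $g\in\mathbf W^{-1,s}(\Omega)$, the Stokes equation $-\nu\Delta z+\nabla\mathfrak q=g$ has exactly one solution $(z,\mathfrak q)\in\mathbf W_s\times L_0^s$.*

Define $p^*$ by $1/p=1/p^*+1/2$. Since $p>4/3$, we have $\mathbf W_p\subset\mathbf L^{p^*}(\Omega)\subset\mathbf L^4(\Omega)\subset\mathbf L^{p'}(\Omega)$. For $a,b\in\mathbf W_p$ put $B(a,b)=(a\cdot\nabla)b\in\mathbf L^1(\Omega)$. As $\operatorname{div}a=0$,

$$
\langle B(a,b),\psi\rangle=-\int_\Omega(a\cdot\nabla)\psi\cdot b\,dx .
$$

The product $|a||b|$ belongs to $L^2(\Omega)$, and its $L^p$ norm is at most $\|a\|_{L^{p^*}}\|b\|_2$. Hence, for all $a,b\in\mathbf W_p$,

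$$
B(a,b)\in\mathbf H^{-1}(\Omega), \tag{2.1}
$$

$$
\|B(a,b)\|_{-1,p}+\|B(b,a)\|_{-1,p}\le C\|a\|_W\|b\|_2. \tag{2.2}
$$

Fix a control $\bar u$ and a corresponding solution $(\bar y,\bar{\mathfrak p})$ of (1.1). Write $\bar f=f_0+\bar u$ and $Az=B(\bar y,z)+B(z,\bar y)$.

**DEFINITION 2.1** ([2, Definition 2.7]). *The velocity $\bar y$ is regular if the equation*

$$
-\nu\Delta z+Az+\nabla\mathfrak q=g \tag{2.3}
$$

*has exactly one solution in $\mathbf W_2\times L_0^2$ for each $g\in\mathbf H^{-1}(\Omega)$.*

*Assumption.* In the rest of the paper, $\bar y$ is regular.

**LEMMA 2.2.** *For each $g\in\mathbf W^{-1,p}(\Omega)$, equation (2.3) has exactly one solution $(z,\mathfrak q)\in\mathbf W_p\times L_0^p$. The linear map $R:\mathbf W^{-1,p}(\Omega)\to\mathbf W_p$, $Rg=z$, is bounded.*

*Proof.* Let $(z_0,\mathfrak q_0)\in\mathbf W_p\times L^p_0$ be the Stokes solution with datum $g$. By (2.1) and regularity, (2.3) has a solution in $\mathbf W_2\times L^2_0$ with datum $-Az_0$. The sum of these two pairs solves (2.3) with datum $g$.

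If $(z,\mathfrak q)\in\mathbf W_p\times L_0^p$ solves (2.3) with $g=0$, then it is a Stokes solution with datum $-Az\in\mathbf H^{-1}(\Omega)$. By (S) with $s=2$ and $s=p$, it lies in $\mathbf W_2\times L_0^2$, so it vanishes by regularity. Boundedness of $R$ follows from (2.2) and the open mapping theorem. □

Let $w\in\mathbf W_p$ and subtract the equation of $\bar y$ from that of $\bar y+w$. We find that $\bar y+w$ is a Navier–Stokes velocity for the force $\bar f+g$ if and only if $w$ solves (2.3), for some pressure, with datum $g-B(w,w)$. By Lemma 2.2, this means

$$
w+RB(w,w)=Rg. \tag{2.4}
$$

By (2.2), there is a constant $K>0$ such that

$$
\|RB(w,w)\|_W\le K\|w\|_W\|w\|_2\qquad\forall w\in\mathbf W_p. \tag{2.5}
$$

The left side of (2.4) is a continuous quadratic polynomial $\Phi:\mathbf W_p\to\mathbf W_p$ with $\Phi(0)=0$ and $\Phi'(0)=I$. By the inverse function theorem, the map

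$$
\mathcal G(g)=\bar y+\Phi^{-1}(Rg)
$$

is defined, smooth, and Lipschitz on some ball $\|g\|_{-1,p}<\varepsilon_0$, with $\mathcal G(0)=\bar y$ and $\mathcal G'(0)=R$. Moreover, $\mathcal G(g)$ is the only velocity for the force $\bar f+g$ in a fixed $\mathbf W_p$ neighborhood of $\bar y$. For $\|u-\bar u\|_{-1,p}<\varepsilon_0$ and $v\in\mathbf M(\omega)$ we set

$$
y_u=\mathcal G(u-\bar u),\qquad z_v=Rv,\qquad F(u)=\tfrac12\|y_u-y_d\|_2^2,\qquad J(u)=F(u)+\alpha j(u).
$$

By local uniqueness, these agree near $\bar u$ with the objects of the same names in [2].

## 3. First order conditions and the increment of the cost

We now introduce the adjoint state and compute the increment of the tracking term. Since $R$ is bounded and $\mathbf W_0^{1,p'}(\Omega)$ is reflexive, there is a unique $\bar\varphi\in\mathbf W_0^{1,p'}(\Omega)$ with

$$
(\bar y-y_d,Rg)=\langle g,\bar\varphi\rangle\qquad\forall g\in\mathbf W^{-1,p}(\Omega). \tag{3.1}
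$$

This is the adjoint state of [2]. Indeed, suppose that $(\varphi,\pi)\in\mathbf W_{p'}\times L_0^{p'}$ solves

$$
-\nu\Delta\varphi-(\bar y\cdot\nabla)\varphi+(\nabla\bar y)^T\varphi+\nabla\pi=\bar y-y_d .
$$

Both convective terms lie in $\mathbf L^p(\Omega)\subset\mathbf W^{-1,p'}(\Omega)$, so we may test this equation with $z=Rg$. Comparing the result with (2.3) tested with $\varphi$ gives (3.1) for $\varphi$.

The first order optimality condition is $-\bar\varphi/\alpha\in\partial j(\bar u)$, that is,

$$
\langle v,\bar\varphi\rangle+\alpha[j(\bar u+v)-j(\bar u)]\ge0\qquad\forall v\in\mathbf M(\omega). \tag{3.2}
$$

Put $\ell(v)=\langle v,\bar\varphi\rangle+\alpha j'(\bar u;v)$, where $j'$ is the directional derivative. By convexity, the quotients $[j(\bar u+tv)-j(\bar u)]/t$ decrease to $j'(\bar u;v)$ as $t\searrow0$. Therefore (3.2) implies

$$
0\le\ell(v)\le\langle v,\bar\varphi\rangle+\alpha[j(\bar u+v)-j(\bar u)]\qquad\forall v\in\mathbf M(\omega). \tag{3.3}
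$$

Next, define a symmetric bilinear form on $\mathbf W_p$ by

$$
Q(a,b)=(a,b)-\langle B(a,b)+B(b,a),\bar\varphi\rangle .
$$

By (2.2), there is a constant $M_0>0$ such that

$$
|Q(a,b)|\le M_0\|a\|_W\|b\|_2. \tag{3.4}
$$

**LEMMA 3.1.** *If $y=\bar y+w\in\mathbf W_p$ is a Navier–Stokes velocity for the force $\bar f+g$, where $g\in\mathbf W^{-1,p}(\Omega)$, then*

$$
\tfrac12\|y-y_d\|_2^2-\tfrac12\|\bar y-y_d\|_2^2=\langle g,\bar\varphi\rangle+\tfrac12Q(w,w). \tag{3.5}
$$

*Proof.* The left side equals $(\bar y-y_d,w)+\frac12\|w\|_2^2$. By (2.4), $w=R(g-B(w,w))$. Now apply (3.1). □

For $g=tv$ we have $w=tz_v+O(t^2)$ in $\mathbf W_p$. Thus (3.5) identifies the derivatives of the smooth functional $F$ at $\bar u$:

$$
F'(\bar u)v=\langle v,\bar\varphi\rangle,\qquad F''(\bar u)v^2=Q(z_v,z_v)=\int_\Omega\big\{|z_v|^2-2(z_v\cdot\nabla)z_v\cdot\bar\varphi\big\}\,dx. \tag{3.6}
$$

## 4. Second order sufficient conditions

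This section contains the main result. Following [2], we consider the extended critical cones

$$
C_{\bar u}^\tau=\{v\in\mathbf M(\omega):F'(\bar u)v+\alpha j'(\bar u;v)\le\tau\|z_v\|_2\}=\{v\in\mathbf M(\omega):\ell(v)\le\tau\|z_v\|_2\}
$$

and the second order condition

$$
\exists\,\tau,\delta>0:\qquad F''(\bar u)v^2\ge\delta\|z_v\|_2^2\quad\forall v\in C_{\bar u}^\tau. \tag{4.1}
$$

**THEOREM 4.1.** *Suppose that $\bar y$ is regular and that (3.2) and (4.1) hold. Then for every $\kappa\in(0,\delta)$ there is $\varepsilon\in(0,\varepsilon_0)$ such that*

$$
J(\bar u)+\frac\kappa2\|y_u-\bar y\|_2^2\le J(u)\qquad\forall u\in\mathbf M(\omega)\ \text{ with }\ \|u-\bar u\|_{-1,p}\le\varepsilon. \tag{4.2}
$$

*Proof.* Set $q(a,b)=Q(a,b)-\delta(a,b)$ and $M=M_0+\delta$. The form $q$ is symmetric, and $|q(a,b)|\le M\|a\|_W\|b\|_2$ by (3.4). Let

$$
r=\min\Big\{\frac1K,\ \frac\tau M,\ \frac{\delta-\kappa}{3KM}\Big\},
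$$

and choose $\varepsilon$ so that $\|y_u-\bar y\|_W\le r$ whenever $\|u-\bar u\|_{-1,p}\le\varepsilon$. For such a control $u$, write $v=u-\bar u$, $w=y_u-\bar y$, and $z=z_v$. By (2.4) and (2.5),

$$
\|z-w\|_W\le Kr\|w\|_2\le\|w\|_2 .
$$

Hence $\|z\|_W\le2r$ and $\|z+w\|_2\le3\|w\|_2$. It follows that

$$
q(z,z)-q(w,w)=q(z-w,z+w)\le3KMr\|w\|_2^2\le(\delta-\kappa)\|w\|_2^2. \tag{4.3}
$$

We also have

$$
2\ell(v)+q(z,z)\ge0. \tag{4.4}
$$

Indeed, if $v\in C_{\bar u}^\tau$, both terms are nonnegative by (3.3), (3.6), and (4.1). If $v\notin C_{\bar u}^\tau$, then

$$
2\ell(v)>2\tau\|z\|_2\ge M\|z\|_W\|z\|_2\ge|q(z,z)|.
$$

Finally, (3.5) and (3.3), followed by (4.3) and (4.4), give

$$
\begin{aligned}
2[J(u)-J(\bar u)]&\ge2\ell(v)+q(w,w)+\delta\|w\|_2^2\\
&\ge2\ell(v)+q(z,z)+\kappa\|w\|_2^2\ \ge\ \kappa\|w\|_2^2.\qquad\square
\end{aligned}
$$

*Remark* 4.2. Convexity is the only property of $j$ that was used. The theorem therefore also holds when the two total variations in $j$ are combined by the Euclidean norm or by the maximum norm.

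## 5. Lipschitz stability of the optimal states

In this last section we perturb the forcing and the target simultaneously. We assume that (4.2) holds for some $\kappa,\varepsilon>0$, and we decrease $\varepsilon$ so that $2\varepsilon<\varepsilon_0$. Replace $f_0$ by $f_0+g$ and $y_d$ by $y_d+\eta$, where

$$
\|g\|_{-1,p}+\|\eta\|_2\le\rho\le\varepsilon .
$$

On the set $U_\varepsilon=\{u\in\mathbf M(\omega):\|u-\bar u\|_{-1,p}\le\varepsilon\}$, the perturbed state and cost are

$$
y_{\rho,u}=\mathcal G(u-\bar u+g),\qquad J_\rho(u)=\tfrac12\|y_{\rho,u}-y_d-\eta\|_2^2+\alpha j(u).
$$

**THEOREM 5.1.** *Suppose that $\bar y$ is regular and that (4.2) holds. There is a constant $C$, independent of $\rho$, $g$, and $\eta$, such that every $u_\rho\in U_\varepsilon$ with $J_\rho(u_\rho)\le J_\rho(\bar u)$ satisfies*

$$
\|y_{\rho,u_\rho}-\bar y\|_2+|j(u_\rho)-j(\bar u)|\le C\rho. \tag{5.1}
$$

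*Proof.* Below, $C$ denotes various constants independent of $\rho$, $g$, $\eta$, and the control. For $u\in U_\varepsilon$ put $w=y_u-\bar y$ and $d=y_{\rho,u}-y_u$. Since $\mathcal G$ is Lipschitz, $\|d\|_W\le C\rho$. Apply (3.5) to $y_{\rho,u}$ and to $y_u$, subtract, and expand the square in $\eta$. This gives $J_\rho(u)-J(u)=c+E(u)$, where

$$
c=\langle g,\bar\varphi\rangle-(\eta,\bar y-y_d)+\tfrac12\|\eta\|_2^2,\qquad E(u)=\tfrac12Q(d,2w+d)-(\eta,w+d).
$$

The number $c$ does not depend on $u$, and (3.4) shows that

$$
|E(u)|\le C\rho\,(\|y_u-\bar y\|_2+\rho).
$$

From (4.2) and $J_\rho(u_\rho)\le J_\rho(\bar u)$ we obtain

$$
\frac\kappa2\|y_{u_\rho}-\bar y\|_2^2\le J(u_\rho)-J(\bar u)\le E(\bar u)-E(u_\rho)\le C\rho\,(\|y_{u_\rho}-\bar y\|_2+\rho).
$$

Young's inequality now yields $\|y_{u_\rho}-\bar y\|_2\le C\rho$, and therefore $0\le J(u_\rho)-J(\bar u)\le C\rho^2$. The first of these bounds, together with $\|d\|_2\le C\rho$, estimates the state in (5.1). It also gives $|F(u_\rho)-F(\bar u)|\le C\rho$. Since $\alpha j=J-F$ and $\rho\le\varepsilon$, the estimate for $j$ follows. □

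*Remark* 5.2. The theorem applies to every minimizer of $J_\rho$ over $U_\varepsilon$. For small $\rho$ it also applies to the local minimizers considered in [2, section 5], which converge to $\bar u$ in $\mathbf W^{-1,p}(\Omega)$. For these controls it recovers the rates of [2, Theorem 5.3 and Corollary 5.4], and it replaces $\sqrt\rho$ by $\rho$ in [2, Theorem 5.1 and Corollary 5.2].

## REFERENCES

[1] E. Casas, A. Domínguez Corella, and N. Jork, *New assumptions for stability analysis in elliptic optimal control problems*, arXiv:2205.03813, 2022.

[2] E. Casas and K. Kunisch, *Optimal control of the two-dimensional stationary Navier–Stokes equations with measure valued controls*, SIAM J. Control Optim., 57 (2019), doi:10.1137/18M1185582.

[3] E. Casas and K. Kunisch, *Optimal control of the 2D evolutionary Navier–Stokes equations with measure valued controls*, arXiv:2007.03991, 2020.

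[4] F. Fuica and N. Jork, *Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations*, arXiv:2605.01633, 2026.

[5] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, New York, 2011.

[6] J. Málek and T. Roubíček, *Optimization of steady flows for incompressible viscous fluids*, in Applied Nonlinear Analysis, Kluwer/Plenum, New York, 1999, pp. 355–372.

[7] G. Peralta, *Optimal Borel measure controls for the two-dimensional stationary Boussinesq system*, ESAIM Control Optim. Calc. Var., 28 (2022), article 22.

[8] T. Roubíček and F. Tröltzsch, *Lipschitz stability of optimal controls for the steady-state Navier–Stokes equations*, Control Cybernet., 32 (2003), pp. 683–705.

[9] F. Tröltzsch and D. Wachsmuth, *Second-order sufficient optimality conditions for the optimal control of Navier–Stokes equations*, ESAIM Control Optim. Calc. Var., 12 (2006), pp. 93–119.

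[10] B. Vexler, *Optimal control of nonmonotone semilinear elliptic equations with possibly singular linearizations*, arXiv:2611.36641, 2026.

[11] G. Wachsmuth and D. Walter, *No-gap second-order conditions for minimization problems in spaces of measures*, arXiv:2403.12001, 2024.
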